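# Counting the Missing Extremes: What Can Be Done With Ranks Alone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown number $m$ of the largest observations has been deleted from a sample. Existing estimators of $m$ rely on a Pareto-type tail. We show that this assumption can be dropped when each record carries a second variable: the ranks of the surviving records are enough. We give a rank estimator that is consistent for arbitrary continuous margins and every tail copula except those of the form $\min(ax,y)$. For these exceptions the ranks may contain no information about $m$. Under a second-order condition the estimator attains the minimax rate without knowing the second-order parameters. Unless bias dominates, this rate is $\sqrt m$, which cannot be improved even if the values are observed and their distribution is known. The method rests on a limit theorem for the inversion counts of the sample. We also prove asymptotic normality, extend consistency to asymptotically independent data, and recover the tail copula and an extreme value index of any sign.

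## 1 Introduction

The usual model for a heavy tail is regular variation, $\bar F(tx)/\bar F(t)\to x^{-\alpha}$ as $t\to\infty$. Zou, Davis and Samorodnitsky [16] showed that this scaling relation can be used to count observations that are absent from the data. If the $m=\delta k$ largest values are removed, the Hill estimator based on the next $\theta k$ values approaches
$$
\frac1\alpha\Big\{1-\frac\delta\theta\log\Big(1+\frac\theta\delta\Big)\Big\},
$$
and $\delta$ can be read from this curve. The conclusion depends on the power law. Given the smallest deleted value, the remaining data are a complete sample from a truncated distribution. An increasing transformation that compresses the top of a Pareto sample can therefore produce the same Hill plot with nothing deleted.

The example that motivated [16] was the Google+ network, where each user has both an in-degree and an out-degree. Deleting a user removes two numbers. This suggests a question: can the deleted records be counted from the way two variables are *ordered*, without using their values? Such a count would be unaffected by any increasing distortion of either variable.

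Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed (iid) with continuous margins $F_1,F_2$. The $m$ records with the largest $X$ are deleted. We see the other $N=n-m$ records and know neither $m$ nor $n$. List them by decreasing $X$ and define the inversion counts
$$
L_j=\#\{l>j:\ \text{the $l$th record has a larger $Y$ than the $j$th}\}.
$$
This sequence is the Lehmer code of the permutation relating the two rankings. If $L_i^\circ$ denotes the same count in the complete sample, then
$$
L_j=L^\circ_{m+j}. \tag{1}
$$
Deletion changes the ordinary ranks in a complicated way, but it only shifts the inversion counts.

As an illustration, let $Y=\max(X,X')$, where $X'$ is an independent copy of $X$. About $i$ of the values $X'_l$ exceed the $i$th largest $X$, so $L_j\approx m+j$ near the top of the list. The plot of $L_j$ against $j$ points back to the origin at $j=-m$, whatever the distribution of $X$.

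In general, we show that $L_j$ behaves like $(m+j)\xi$, where the law of $\xi\in[0,\infty]$ depends only on the tail copula. This is a rank counterpart of Rényi's representation $E_j/\{\alpha(m+j)\}$ for the log-spacings of a Pareto sample. It yields a closed-form estimator of $m$. We determine exactly which tail copulas guarantee consistent estimation from ranks, and we find the minimax rate.

The closest earlier work is that of Xu, Davis and Samorodnitsky [15] and of Beirlant, Bladt, Maribe and Verster [1], who develop estimators and asymptotic theory for the problem of [16]. Both papers are univariate and assume a Pareto-type tail. Bladt [2] studies multivariate extremes under censoring, where the affected records stay in the sample. The effect of truncating one variable on a copula is studied by Mesiar et al. [12] and by Durante and Jaworski [6]. Chaieb, Rivest and Abdous [3] estimate a truncation probability through an Archimedean copula, under a different sampling scheme. We use a nonparametric assumption on the dependence in the tail, and no model for the margins.

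For complete samples, ranks of concomitants were studied in [4], and concomitants of extremes in [11]. Einmahl, Krajina and Segers [7] showed that integrating against test functions avoids differentiability assumptions on tail dependence. Lalancette, Engelke and Volgushev [9] treat asymptotic dependence and independence together. We use both ideas. We also eliminate an unknown distribution through integration by parts, a device familiar from Stein's method and score matching [8].

Section 2 gives the limit theory for the inversion counts. Section 3 contains the estimators and the lower bounds. Section 4 gives examples, including asymptotically independent ones, and Section 5 applies the results to other tail quantities. The proofs are in the Appendix.

## 2 Convergence of the Inversion Counts

Put $U=1-F_1(X)$, $V=1-F_2(Y)$ and $C(u,v)=P(U\le u,V\le v)$ for $u,v\ge0$. We assume throughout that the tail copula
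$$
R(x,y)=\lim_{t\downarrow0}t^{-1}C(tx,ty),\qquad x,y\ge0, \tag{2}
$$
exists. We use two standard facts; see Section 6.1 of de Haan and Ferreira [5].

First, the measures $\Lambda_t=t^{-1}P((U,V)/t\in\cdot)$ converge vaguely on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ to a measure $\Lambda$. Both margins of $\Lambda$ are Lebesgue measure on $[0,\infty)$, and $\Lambda([0,x]\times[0,y])=R(x,y)$.

Second, by the spectral representation, the tail copulas are exactly the functions
$$
R(x,y)=E\min(xW,y),\qquad W\ge0,\quad EW\le1.
$$
Here $P(W>u)$ is the right derivative of $R(1,u)$. We call $R$ *degenerate* if $W$ is constant, that is, if $R(x,y)=\min(ax,y)$ for some $a\in[0,1]$. The only symmetric degenerate cases are $R=0$ and complete tail dependence.

Define
$$
h(u)=E(u-W)_+,\qquad S(x,y)=y-R(x,y)=x\,h(y/x).
$$
Let $W^*$ have law $wP(W\in dw)$ on $(0,\infty)$, with the remaining mass $1-EW$ at $\infty$. With $h(\infty)=\infty$, put
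$$
\xi=h(W^*),\qquad G(z)=P(\xi\le z).
$$

Let $\mathcal F$ be the space of twice continuously differentiable functions on $[0,\infty)^2$ with
$$
\|f\|=\max_{i+j\le2}\ \sup_{x,z}\ e^{(x+z)/2}\,|\partial_x^i\partial_z^jf(x,z)|<\infty .
$$
Subscripts $x,z$ denote partial derivatives. All exponentially decaying functions are set to zero at infinite arguments. For $f\in\mathcal F$, define
$$
M_{k,n}(f)=\frac1k\sum_{i=1}^nf\Big(\frac ik,\frac{L_i^\circ}k\Big),\qquad M(f)=\int_0^\infty Ef(x,x\xi)\,dx .
$$

Rates of convergence require a second-order condition. For $\tau>0$ and $b\ge1$, let $\mathcal C(R,\tau,b)$ be the class of copulas satisfying
$$
|C(u,v)-R(u,v)|\le b\,(u\vee v)^{1+\tau},\qquad u,v\in[0,1]. \tag{3}
$$
No differentiability of $C$ or $R$ is assumed.

**Theorem 2.1.** Let $k\to\infty$, $k/n\to0$, and $f_n\to f$ in $\mathcal F$.

**(a)** $M_{k,n}(f_n)\stackrel P\to M(f)$.

**(b)** If Eq. 3 holds and $\sqrt k\,(k/n)^\tau\to0$, then
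$$
\sqrt k\,\{M_{k,n}(f_n)-M(f_n)\}\stackrel d\to \mathcal N\Big(0,\int I_f^2\,d\Lambda\Big),
$$
where
$$
\begin{aligned}
I_f(x,y)=f(x,S(x,y))&+\int_{x'\ge x}f_x(x',S(x',y'))\,\Lambda(dx',dy')\\
&+\int_{x'<x,\ y'>y}f_z(x',S(x',y'))\,\Lambda(dx',dy').
\end{aligned}
$$

The next result shows that the limit retains the whole tail copula.

**Theorem 2.2.** **(a)** The map from $R$ to the law of $\xi$ is a bijection between tail copulas and all probability laws on $[0,\infty]$. Its inverse is determined by
$$
h^{-1}(z)=z\exp\Big\{\int_z^\infty\frac{G(s)}{s\,(s+G(s))}\,ds\Big\},\qquad z>0. \tag{4}
$$

**(b)** $R$ is nondegenerate if and only if $P(0<\xi<\infty)>0$.

*Remark.* Part (b) explains the exceptions. The factor $m+j$ in $(m+j)\xi$ is invisible precisely when $\xi$ takes only the values $0$ and $\infty$.

## 3 Parameter Estimation

From now on $N\to\infty$, and $m$ and $k$ are deterministic sequences depending on $N$. The derivative of $xf(x,x\xi)$ integrates to zero, so
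$$
M(f+xf_x+zf_z)=0,\qquad f\in\mathcal F, \tag{5}
$$
whatever the law of $\xi$. In the observed data $x=(j+m)/k$, and Eq. 5 becomes a linear equation for $m$.

Fix a function $\psi\in C^3(\mathbb R)$ that is positive on $(0,1)$ and zero elsewhere, for example $s^4(1-s)^4$ on $(0,1)$. Write $s_j=j/k$ and $z_j=L_j/k$. The choice $f(x,z)=\psi(x-m/k)e^{-z}$ leads to
$$
\hat m(k)=k\,\frac{\sum_{j=1}^k\{\psi(s_j)(z_j-1)-s_j\psi'(s_j)\}\,e^{-z_j}}{\sum_{j=1}^k\psi'(s_j)\,e^{-z_j}}, \tag{6}
$$
with $\hat m(k)=0$ if the denominator vanishes. For $d\ge0$, put
$$
F^d(x,z)=\{\psi(x-d)(1-z)+x\psi'(x-d)\}e^{-z},\qquad
D(d)=\int_0^1\psi(s)\,E\big[\xi e^{-(s+d)\xi}\big]\,ds .
$$
We begin with the regime considered in [16].

**Theorem 3.1.** Let $R$ be nondegenerate, $k\to\infty$, $k/N\to0$ and $m/k\to\delta\in[0,\infty)$.

**(a)** $\hat m(k)/k\stackrel P\to\delta$.

**(b)** If Eq. 3 holds and $\sqrt k\,(k/N)^\tau\to0$, then
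$$
\frac{\hat m(k)-m}{\sqrt k}\stackrel d\to \mathcal N\Big(0,\ \delta+\frac1{D(\delta)^2}\int_{x>\delta}I_{F^\delta}^2\,d\Lambda\Big).
$$

In practice even the order of magnitude of $m$ is unknown, so $k$ must be chosen from the data. Let $\bar k$ be a power of two with $\bar k\to\infty$ and $\bar k/N\to0$. It serves as a crude upper bound for $m$ and may, for instance, be of order $N/\log N$. Put
$$
T(k)=\frac1k\sum_{j=1}^k\psi(s_j)\,z_je^{-z_j}.
$$
Let $\hat k$ be the largest $k\in\{1,2,4,\dots,\bar k\}$ with $T(k)\le T(\bar k)/2$. It exists because $T(1)=0$. Define $\hat m$ as the point of $[0,\hat k^2]$ nearest to $\hat m(\hat k)$. This estimator uses only the observed ranks and does not depend on $R$, $\tau$ or $b$.

**Theorem 3.2.** Let $R$ be nondegenerate.

**(a)** Suppose $m\le\bar k$. If $m\to\infty$, then $\hat m/m\stackrel P\to1$. If $m$ is bounded, then $\hat m=O_P(1)$.

**(b)** With $r_N(m)=\sqrt{m+1}+m(m/N)^\tau$,
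$$
\lim_{A\to\infty}\ \limsup_{N\to\infty}\ \sup_{C\in\mathcal C(R,\tau,b)}\ \max_{0\le m\le\bar k}\ P_{C,m}\big(|\hat m-m|>A\,r_N(m)\big)=0.
$$

Neither the condition on $R$ nor the rate can be improved. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.3.** **(a)** Every degenerate $R$ is the tail copula of a copula for which, for each $N$, the law of the observed ranks does not depend on $m$.

**(b)** Let $m\to\infty$, $m/N\to0$, $s>0$ and $m'=m+\lceil2s\sqrt m\rceil$. Let $\tilde m$ be any estimator, which may use the observed values and the true distribution of $(X,Y)$. Then
$$
\liminf_{N\to\infty}\ \max_{l\in\{m,m'\}}P_{C,l}\big(|\tilde m-l|\ge s\sqrt m\big)\ge1-\Phi(s).
$$

**(c)** Let $m\to\infty$ and $m/N\to0$, and suppose $\mathcal C(R,\tau,b)$ is nonempty. There is $s>0$, depending only on $\tau$, such that every rank estimator $\tilde m$ satisfies
$$
\liminf_{N\to\infty}\ \sup_{C\in\mathcal C(R,\tau,b+2)}\ \max_{m\le l\le2m}P_{C,l}\big(|\tilde m-l|\ge s\,r_N(m)\big)\ge\frac14 .
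$$

*Remark.* By Theorems 3.2(a) and 3.3(a), the missing extremes can be counted consistently from ranks under all copulas with tail copula $R$ if and only if $R$ is nondegenerate. When $m=O(N^{2\tau/(1+2\tau)})$, the ranks give the same rate as full knowledge of the distribution and the surviving values. The optimality concerns the rate. We do not claim that the variance in Theorem 3.1 is minimal.

## 4 Examples

### 4.1 Asymptotically Dependent Data

For $Y=\max(X,X')$ we have $R(x,y)=\min(x,y/2)$. Here $W$ equals $0$ or $2$ with equal probabilities, and $\xi=1$, as anticipated in Section 1. Exchanging the two variables gives the degenerate tail copula $\min(x/2,y)$. It therefore matters which variable governs the deletion.

Next let $X=E_1/E_0$ and $Y=E_2/E_0$, with independent standard exponential $E_i$. Then $C(u,v)=uv/(u+v-uv)$ and $R(x,y)=xy/(x+y)$, and Eq. 3 holds with $\tau=b=1$. Thus $\hat m-m=O_P(\sqrt{m+1})$ whenever $m\le\bar k$ and $m=O(N^{2/3})$. This remains true after the margins are transformed to be normal, uniform or truncated Pareto.

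### 4.2 Asymptotically Independent Data

The case $R=0$ includes independence, where the ranks are uninformative. It also includes the normal distribution with nonzero correlation, where they still determine $m$ if $m$ is large enough. Following Ledford and Tawn [10], suppose that $q(t)=C(t,t)>0$ and
$$
\frac{q(t)}t\to0,\qquad \frac{C(tx,ty)}{q(t)}\to c(x,y)<\infty,\qquad x,y>0, \tag{7}
$$
as $t\downarrow0$. Then $q$ is regularly varying with some index $\kappa\ge1$, and $c$ is homogeneous of order $\kappa$.

The analogue of Eq. 5 has $\kappa f$ in place of $f$, so it is linear in both unknowns. For $\vartheta=(\theta,\lambda)\in[1,2]^2$, let $f^\vartheta(s,z)=\psi(s)e^{\theta s-\lambda z}$. Let $(\tilde\delta,\tilde\kappa)$ minimize the quadratic function
$$
(d,a)\mapsto\int_{[1,2]^2}\Big[\sum_{j=1}^k\big\{(s_j+d)\,\partial_sf^\vartheta+z_j\,\partial_zf^\vartheta+af^\vartheta\big\}(s_j,z_j)\Big]^2d\vartheta \tag{8}
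$$
over $\mathbb R^2$.

**Theorem 4.1.** Let $k\to\infty$, $k/N\to0$ and $m/k\to\delta\in[0,\infty)$.

**(a)** Suppose that Eq. 7 holds, $Nq(k/N)\to\infty$, and $x\mapsto c(x,1)$ is not affine. Then $(\tilde\delta,\tilde\kappa)\stackrel P\to(\delta,\kappa)$.

**(b)** If instead $R$ is nondegenerate, then $(\tilde\delta,\tilde\kappa)\stackrel P\to(\delta,1)$.

One therefore need not decide in advance which type of dependence is present. For the normal copula with correlation $\varrho\in(-1,1)$, we have $c(x,y)=(xy)^{1/(1+\varrho)}$ [10]. Part (a) applies to every $\varrho\ne0$, including negative values, provided $k\ge N^{(1-\varrho)/2+\eta}$ for some $\eta>0$.

## 5 Applications

### 5.1 The Tail Copula

Let $\hat G$ be the empirical distribution function of $L_j/(j+\hat m(k)_+)$, $1\le j\le k$. Insert it in Eq. 4 to obtain $\hat h$, and put $\hat R(x,y)=y-x\hat h(y/x)$. By Theorem 2.2, $\hat R$ is a tail copula for every sample.

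**Corollary 5.1.** Under the assumptions of Theorem 3.1(a), $\hat R\to R$ in probability, uniformly on compact sets.

### 5.2 The Marginal Tail

Let $X_1^*\ge X_2^*\ge\cdots$ be the observed values of $X$. Once $m$ is estimated, they can be returned to their approximate original ranks. This gives an estimate of the probability beyond the largest observation, and a corrected version of Pickands' estimator [13].

**Corollary 5.2.** Let $R$ be nondegenerate, $m\le\bar k$ and $m\to\infty$. Then
$$
\frac{\hat m/N}{1-F_1(X_1^*)}\stackrel P\to1 .
$$
If $F_1$ is in the max-domain of attraction with index $\gamma\in\mathbb R$, then, with $r=\lceil\hat m\rceil$,
$$
\log_2\frac{X_1^*-X_r^*}{X_r^*-X_{3r}^*}\stackrel P\to\gamma .
$$

## Appendix

The letter $K$ denotes constants that may change from line to line.

### A.1 Proof of Theorem 2.1

Let $n\ge2$, $1\le k\le n$ and $t=k/n$. Put $Z_i=(U_i,V_i)/t$, and let $\mathbb L$ be the measure with mass $1/k$ at each $Z_i$. Its mean is $\Lambda_t$, whose margins are Lebesgue measure on $[0,1/t]$. Define
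$$
R_t(x,y)=t^{-1}C(tx,ty),\qquad S_t=y-R_t,\qquad M^t(f)=\int f(x,S_t(x,y))\,d\Lambda_t .
$$
Both $x+S_t$ and $x+S$ are at least $x\vee y$. For $p=(x,y)$, consider the disjoint sets
$$
A_p=[0,x]\times[0,\infty],\qquad B_p=(x,\infty]\times[0,y).
$$
If $p$ is the point of the record with the $i$th largest $X$, then $k\mathbb L(A_p)=i$ and $k\mathbb L(B_p)=L_i^\circ$. Hence
$$
M_{k,n}(f)=\int f(\mathbb L(A_p),\mathbb L(B_p))\,\mathbb L(dp).
$$

*Step 1: linearization.* Condition on $Z_1=p=(x,y)$. Write $z=S_t(p)$, $\hat x=\mathbb L(A_p)$, $\hat z=\mathbb L(B_p)$ and $\Delta=(\hat x-x,\hat z-z)$. The variables $k\hat x-1$, $k\hat z$ and their sum are binomial with $n-1$ trials and success probabilities $tx$, $tz$ and $t(x+z)$. Since $(n-1)t\ge k/2$ and $1-e^{-1/k}\ge1/(2k)$, the binomial moments and Laplace transform give
$$
E_p|\Delta|^4\le K(1+x+z)^2k^{-2},\qquad E_p\,e^{-\hat x-\hat z}\le e^{-(x+z)/4}. \tag{9}
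$$
The remainder in the first-order Taylor expansion of $f(\hat x,\hat z)$ about $(x,z)$ is at most
$$
K\|f\|\,|\Delta|^2\big(e^{-(x+z)/2}+e^{-(\hat x+\hat z)/2}\big)
$$
in absolute value. By Eq. 9 and the Cauchy–Schwarz inequality, this has conditional mean at most $K\|f\|k^{-1}e^{-x/16}$. Integrating against $\Lambda_t$ shows that the remainders contribute at most $K\|f\|/k$ to $M_{k,n}(f)$ in $L^1$.

Put
$$
\Gamma(p,p')=f_x(x,S_t(p))\,1\{p'\in A_p\}+f_z(x,S_t(p))\,1\{p'\in B_p\},
$$
$$
\bar\Gamma(p)=E\Gamma(p,Z_1),\qquad J_t(p')=\int\Gamma(p,p')\,\Lambda_t(dp).
$$
The linear terms of the expansions add up to
$$
k^{-2}\sum_{i,j}\{\Gamma(Z_i,Z_j)-\bar\Gamma(Z_i)\}.
$$
The terms with $i=j$ contribute at most $K\|f\|/k$ in $L^1$. For the others, use the Hoeffding decomposition
$$
\Gamma(p,p')-\bar\Gamma(p)=t\{J_t(p')-EJ_t(Z_1)\}+\Gamma_0(p,p'),
$$
where $\Gamma_0$ has mean zero in each argument. We have
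$$
E\Gamma_0(Z_1,Z_2)^2\le E\Gamma(Z_1,Z_2)^2=t^2\int(xf_x^2+S_tf_z^2)\,d\Lambda_t\le Kt^2\|f\|^2 .
$$
Therefore $k^{-2}\sum_{i\ne j}\Gamma_0(Z_i,Z_j)$ has mean zero and variance at most $K\|f\|^2/k^2$. The remaining part is $(1-1/n)\int J_t\,d(\mathbb L-\Lambda_t)$.

If $p'=(x',y')\in A_p\cup B_p$, then $x+S_t(p)\ge x'\wedge y'$. Thus $|\Gamma(p,p')|\le\|f\|e^{-x/4}e^{-(x'\wedge y')/4}$. Setting $I_{f,t}=f(x,S_t)+J_t$, we get
$$
|J_t(x,y)|+|I_{f,t}(x,y)|\le K\|f\|\,e^{-(x\wedge y)/4}. \tag{10}
$$
The right side and its square have $\Lambda_t$-integrals bounded uniformly in $t$, because of the Lebesgue margins. It follows that
$$
E\Big|M_{k,n}(f)-M^t(f)-\int I_{f,t}\,d(\mathbb L-\Lambda_t)\Big|\le\frac{K\|f\|}k \tag{11}
$$
and
$$
E|M_{k,n}(f)-M^t(f)|\le\frac{K\|f\|}{\sqrt k}. \tag{12}
$$
The constants do not depend on the copula.

*Step 2: the bias.* Let
$$
\varepsilon(t)=\sup_{x,y\ge0}e^{-(x\vee y)/4}\,|R_t(x,y)-R(x,y)|.
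$$
Both $R_t$ and $R$ are 1-Lipschitz in each variable and lie between $0$ and $x\wedge y$. So Eq. 2 implies $\varepsilon(t)\to0$. The inequality in Eq. 3 holds automatically outside the unit square, so Eq. 3 implies $\varepsilon(t)\le K_{\tau,b}\,t^\tau$. We claim that, with an absolute constant,
$$
|M^t(f)-M(f)|\le K\|f\|\,\varepsilon(t). \tag{13}
$$

By Fubini's theorem, $\int_0^xP(sW^*\le y)\,ds=E\min(xW,y)$. Hence, on $[0,\infty)^2$, $\Lambda$ is the image of $dx\otimes P$ under $(x,xW^*)$. Since $S(x,xW^*)=x\xi$, we have $M(f)=\int f(x,S)\,d\Lambda$. Moreover,
$$
|f(x,S_t)-f(x,S)|\le\|f\|\,\varepsilon(t)\,e^{-x/4}.
$$
It remains to bound $\int f(x,S)\,d(\Lambda_t-\Lambda)$.

Let $S^\eta(p)=ES(p+\zeta)$, where $\zeta$ has a smooth density supported in $[0,\eta]^2$ and $\eta\le1$. Then $S^\eta$ is smooth and nonnegative, and
$$
x+S^\eta\ge (x\vee y)-1,\qquad -1\le S_x^\eta\le0\le S_y^\eta\le1,\qquad S_{xy}^\eta\le0.
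$$
In particular $\int_0^\infty|S^\eta_{xy}|\,dy\le1$. The function $g=f(x,S^\eta)$ vanishes at infinity, and
$$
|g_{xy}|=|f_{xz}S_y^\eta+f_{zz}S_x^\eta S_y^\eta+f_zS_{xy}^\eta|\le K\|f\|\,e^{-(x\vee y)/2}(1+|S_{xy}^\eta|).
$$
Writing $g(x,y)=\int_x^\infty\int_y^\infty g_{xy}$ and applying Fubini's theorem gives
$$
\Big|\int g\,d(\Lambda_t-\Lambda)\Big|=\Big|\iint(R_t-R)\,g_{xy}\,dx\,dy\Big|\le K\|f\|\,\varepsilon(t).
$$
Letting $\eta\to0$ proves Eq. 13 by dominated convergence. Part (a) follows from Eqs. 12 and 13.

*Step 3: normality.* Applying Eqs. 12 and 13 to $f_n-f$ reduces part (b) to the case $f_n=f$. By Eqs. 11 and 13, it suffices to treat $\sqrt k\int I_{f,t}\,d(\mathbb L-\Lambda_t)$. This is a sum of centered iid variables bounded by $K/\sqrt k$. Its variance is
$$
\int I_{f,t}^2\,d\Lambda_t-t\Big(\int I_{f,t}\,d\Lambda_t\Big)^2 .
$$
The positive and negative parts of $f_x(x,S_t)\,d\Lambda_t$ and $f_z(x,S_t)\,d\Lambda_t$ converge weakly on $[0,\infty)^2$ to their counterparts with $S$ and $\Lambda$. The limits have atomless margins, so the convergence is uniform over rectangles. Consequently $I_{f,t}\to I_f$ uniformly, and $I_f$ is continuous. Vague convergence and Eq. 10 now show that the variance tends to $\int I_f^2\,d\Lambda$. Lindeberg's theorem completes the proof. ∎

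### A.2 Proof of Theorem 2.2

Let $w_0$ be the essential infimum of $W$. The function $h$ vanishes on $[0,w_0]$ and maps $(w_0,\infty)$ strictly increasingly onto $(0,\infty)$. Hence $P(0<\xi<\infty)=E[W1\{W>w_0\}]$, which proves (b).

For $u>w_0$, with $h'$ the right derivative,
$$
G(h(u))=P(W^*\le u)=E[W1\{W\le u\}]=uh'(u)-h(u). \tag{14}
$$
Thus $\log h^{-1}(z)$ has right derivative $1/(z+G(z))$. Since $u-1\le h(u)\le u$, we also have $h^{-1}(z)/z\to1$ as $z\to\infty$. Integration gives Eq. 4, and hence injectivity.

Conversely, take any law on $[0,\infty]$ with distribution function $G$, and call the right side of Eq. 4 $u(z)$. Then $z\le u(z)\le z+1$, and the right derivative is $u'=u/(z+G)>0$. For $z_1<z_2$,
$$
\frac{u(z_2)}{u(z_1)}\le\exp\int_{z_1}^{z_2}\frac{dz}{z+G(z_1)}\le\frac{z_2+G(z_2)}{z_1+G(z_1)} .
$$
So $u'$ is nonincreasing. The inverse $h$ of $u$, extended by zero on $[0,u(0+)]$, is therefore convex, and $(v-1)_+\le h(v)\le v$. Its right derivative is the distribution function of a variable $W\ge0$ with $EW=\lim_{v\to\infty}(v-h(v))\le1$. By Eq. 14, this $W$ produces the given $G$. ∎

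### A.3 Proof of Theorem 3.1

Put $d=m/k$, $f=\psi(x-d)e^{-z}$ and $Q^d=f_x$. Then $F^d=f+xf_x+zf_z$. By Eqs. 1 and 6,
$$
\hat m(k)-m=-k\,\frac{M_{k,n}(F^d)}{M_{k,n}(Q^d)} \tag{15}
$$
whenever the denominator is nonzero. The maps $d\mapsto F^d$ and $d\mapsto Q^d$ are continuous from $[0,\infty)$ to $\mathcal F$. Eq. 5 gives $M(F^d)=0$. Integration by parts gives $M(Q^d)=D(d)$, which is positive by Theorem 2.2(b).

Theorem 2.1 now yields part (a), and the limit in part (b) with variance $D(\delta)^{-2}\int I_{F^\delta}^2\,d\Lambda$. For $x\le\delta$, only the middle term of $I_{F^\delta}$ is nonzero, and it equals $M(\partial_xF^\delta)$. Since
$$
\partial_xF^\delta=Q^\delta+(Q^\delta+xQ^\delta_x+zQ^\delta_z),
$$
this value is $D(\delta)$ by Eq. 5. Finally, $\Lambda\{x\le\delta\}=\delta$. ∎

### A.4 Proof of Theorem 3.2

It suffices to argue along arbitrary sequences of $m$ and, for part (b), of copulas in $\mathcal C(R,\tau,b)$. In both parts $\sup_{t\le\bar k/N}\varepsilon(t)\to0$. Passing to subsequences, we may assume that $m/\bar k$ converges and that $m$ is either constant or tends to infinity.

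We have $T(k)=M_{k,n}(T^{m/k})$, where $T^d(x,z)=\psi(x-d)ze^{-z}$. The function
$$
\mu(d)=M(T^d)=\int_0^1\psi(s)\,E\big[(s+d)\xi\, e^{-(s+d)\xi}\big]\,ds
$$
is continuous and positive on $[0,\infty)$. It tends to zero at infinity by dominated convergence.

We first show that $\hat k=O_P(m+1)$. This is immediate unless $m/\bar k\to0$, in which case $T(\bar k)\to\mu(0)$ in probability. Take $A\ge1$ so large that $\mu\ge\frac78\mu(0)$ on $[0,1/A]$. By Eq. 13, for large $N$,
$$
M^{k/n}(T^{m/k})\ge\tfrac34\mu(0)\qquad\text{for all }k\in[A(m+1),\bar k].
$$
By Eq. 12 and Markov's inequality, the probability that $T(k)\le\frac23\mu(0)$ for some power of two in this range is at most $K\sum k^{-1/2}\le KA^{-1/2}$, the sum being over those powers. Since $T(\bar k)/2<\frac23\mu(0)$ with probability tending to one, the claim follows. For constant $m$ it gives $\hat m\le\hat k^2=O_P(1)$, as required in both parts.

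Now let $m\to\infty$. Choose $d_0\ge1$ such that $\mu<\frac14\min_{[0,1]}\mu$ on $[d_0,2d_0]$. By Eqs. 12 and 13, the power of two with $m/k\in[d_0,2d_0)$ satisfies $T(k)\le T(\bar k)/2$ with probability tending to one. Hence $P(\hat k\ge m/(2d_0))\to1$.

With probability arbitrarily close to one, $\hat k$ therefore belongs to a deterministic set of boundedly many values, all of order $m$. For each of these values, Eqs. 12, 13 and 15 give
$$
\hat m(k)-m=O_P\big(\sqrt k+k\,\varepsilon(k/n)\big).
$$
This is $o_P(m)$ in part (a) and $O_P(r_N(m))$ in part (b). With probability tending to one $m\le\hat k^2$, and then projection onto $[0,\hat k^2]$ cannot increase the error. ∎

### A.5 Proof of Theorem 3.3

**(a)** Let $U$ be uniform. Independently of $U$, assign the record type 1 with probability $a$ and type 2 otherwise. For type 1 put $V=aU$. For type 2 let $V$ be an independent uniform variable on $(a,1)$. Then $V$ is uniform and $C(u,v)=\min(au,v)$ for $v\le a$. If $a=0$, then $C(u,v)=uv$. In all cases the tail copula is $\min(ax,y)$.

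Records of type 1 have the same order in both variables, and they precede all records of type 2 in the order of $V$. The observed ranks are thus determined by the types and the auxiliary uniform variables, listed by increasing $U$. These marks are independent of the $U_i$, so they remain iid with the same law after deletion.

**(b)** When $l$ records are deleted, the smallest remaining $U$ is a variable $\beta_l$ with the Beta$(l+1,N)$ distribution. Given $\beta_l=u$, its record has the conditional law given $U=u$. The other $N-1$ records are iid with the conditional law given $U>u$. None of these conditional laws depends on $l$. The total variation distance between the data for $m$ and for $m'$ is therefore at most that between $\beta_m$ and $\beta_{m'}$.

If $l\to\infty$ and $l/N\to0$, then $\beta_l$ has mean $(l+1)/(N+l+1)$ and standard deviation asymptotic to $\sqrt l/N$. After standardization it converges in total variation to the normal law, by Stirling's formula and Scheffé's lemma; see Chapter 4 of [14]. The distance between $\beta_m$ and $\beta_{m'}$ thus tends to $2\Phi(s)-1$. The events $\{|\tilde m-l|<s\sqrt m\}$ for $l=m,m'$ are disjoint. Hence the two error probabilities sum to at least $2-2\Phi(s)-o(1)$.

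**(c)** Along indices with $m(m/N)^\tau\le\sqrt m$, use part (b) and $1-\Phi(1/2)>1/4$. Along the others, fix $C\in\mathcal C(R,\tau,b)$ and put
$$
\omega=\frac m{4N},\qquad\eta=\omega^{1+\tau}.
$$
Mix $C$ with the uniform law on $[\omega,2\omega]\times[1,2]$, with weights $1/(1+\eta)$ and $\eta/(1+\eta)$. Let $C'$ be the copula of the mixture.

The first margin of the mixture has the form $H/(1+\eta)$, where
$$
0\le r-H^{-1}(r)\le\eta\,1\{r>\omega\}\le r^{1+\tau}.
$$
For $v\le1/(1+\eta)$,
$$
C'(u,v)=\frac{C\big(H^{-1}((1+\eta)u),\,(1+\eta)v\big)}{1+\eta}.
$$
Since $R$ is homogeneous and 1-Lipschitz in each variable, this gives
$$
|C'(u,v)-R(u,v)|\le(b+1)(1+\eta)^\tau(u\vee v)^{1+\tau}.
$$
For larger $v$, we have $|C'-R|\le1\le\{(1+\eta)v\}^{1+\tau}$. Hence $C'\in\mathcal C(R,\tau,b+2)$ for large $N$.

Compare $m$ deletions under $C$ with $m''=m+\lfloor\eta(N+m+1)\rfloor$ deletions under the mixture. The latter gives the same law of the ranks as $(C',m'')$. We have
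$$
m''-m\sim4^{-1-\tau}\,m(m/N)^\tau=o(m).
$$
Under the mixture, the smallest remaining first coordinate equals $(1+\eta)\beta_{m''}-\eta$ whenever this exceeds $2\omega$. The mean of this variable differs from $E\beta_m$ by $O(1/N)$. Both standard deviations are asymptotic to $\sqrt m/N$. The total variation distance between the two variables therefore tends to zero, and both exceed $2\omega$ with probability tending to one.

Given that the smallest remaining first coordinate is $u>2\omega$, the data have the same law in both models. So the total variation distance between the two laws of the ranks tends to zero. In one of the models, the error is at least $(m''-m)/2$ with probability at least $1/2-o(1)$. ∎

### A.6 Proof of Theorem 4.1

*Step 1: the limit measure.* Assume the conditions of part (a), and use the notation of Section A.1. The measures $\nu_t=P(Z_1\in\cdot)/q(t)$ converge vaguely on $[0,\infty)^2$ to the measure $\nu$ with distribution function $c$. Potter's bounds, together with $q\le1$, give $\nu_t([0,r]^2)\le Kr^{\kappa+1}$ for all $r\ge1$ and small $t$. Put
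$$
\tilde M(f)=\frac1{nq(t)}\sum_{i=1}^nf(i/k,L_i^\circ/k).
$$
For $f\in\mathcal F$,
$$
E\Big|\tilde M(f)-\frac1{nq(t)}\sum_{i=1}^nf(Z_i)\Big|\le\int E_p|f(\hat x,\hat z)-f(p)|\,\nu_t(dp).
$$
Here $R=0$, so $S_t(x,y)\to y$ locally uniformly. By Eq. 9, the integrand tends to zero locally uniformly and is at most $K\|f\|e^{-(x\vee y)/8}$. The integral therefore tends to zero.

The normalized sum of the $f(Z_i)$ has mean tending to $\int f\,d\nu$ and variance $O(1/(nq(t)))$, which tends to zero. Thus $\tilde M(f)\to\int f\,d\nu$ in probability. Eq. 9 also shows that $\sup_{\|f\|\le1}|\tilde M(f)|$ has bounded expectation. The convergence is therefore uniform on compact subsets of $\mathcal F$.

In part (b), the same conclusion holds by Theorem 2.1(a), with $\tilde M=M_{k,n}$, with $\nu$ the measure representing $M$, and with $\kappa=1$.

*Step 2: identification.* In both cases $\nu(rA)=r^\kappa\nu(A)$. Differentiating $\int f(rx,rz)\,d\nu=r^{-\kappa}\int f\,d\nu$ at $r=1$ gives
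$$
\int(xf_x+zf_z+\kappa f)\,d\nu=0 .
$$
By Step 1, the normalized coefficients of Eq. 8 converge to those of a nonnegative quadratic that vanishes at $(\delta,\kappa)$. It remains to show that its quadratic part is nonsingular. If it were singular, there would be $(a_1,a_2)\ne0$ with
$$
\int(a_1\partial_sf^\vartheta+a_2f^\vartheta)(x-\delta,z)\,\nu(dx,dz)=0\qquad\text{for all }\vartheta\in[1,2]^2. \tag{16}
$$

By homogeneity, the restriction of $\nu$ to $x>0$ is the image of $x^{\kappa-1}dx\otimes\pi(dw)$ under $(x,xw)$. Here $\pi$ is a measure on $[0,\infty)$ of at most polynomial growth, and it is nonzero under either set of assumptions. Its Laplace transform $\Psi$ is positive and analytic on $(0,\infty)$. Put $\varphi_\lambda(x)=x^{\kappa-1}\Psi(\lambda x)$. After integration by parts, Eq. 16 reads
$$
\int\psi(x-\delta)\,e^{\theta x}\,\{a_2\varphi_\lambda(x)-a_1\varphi_\lambda'(x)\}\,dx=0,\qquad\theta,\lambda\in[1,2].
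$$
Uniqueness of Laplace transforms gives $a_1\varphi_\lambda'=a_2\varphi_\lambda$ on $(\delta,\delta+1)$, and analyticity extends this to $(0,\infty)$. Hence $a_1\ne0$, and both $\varphi_1$ and $\varphi_2$ are multiples of $e^{a_2x/a_1}$. But $\varphi_2(x)=2^{1-\kappa}\varphi_1(2x)$, which forces $a_2=0$. Therefore $\Psi(\lambda)$ is a multiple of $\lambda^{1-\kappa}$.

In part (b), this says that $Ee^{-\lambda\xi}$ is constant, contrary to Theorem 2.2(b). In part (a), it says that $\varphi_\lambda(x)$ does not depend on $x$, for any $\lambda>0$. Then $\nu$ is, on $x>0$, the product of Lebesgue measure and a measure in $z$. So $c(x,1)$ is affine, which is again a contradiction. ∎

### A.7 Proofs of Corollaries 5.1 and 5.2

By Theorem 2.1(a), the empirical law of $(s_j,z_j)$, $j\le k$, converges vaguely in probability on $(0,1)\times[0,\infty)$. The limit is the law of $(s,(s+\delta)\xi)$, with $s$ uniform and independent of $\xi$.

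Let $g$ be continuous with compact support in $[0,\infty)$. By Theorem 3.1(a), $g(z/(s+\hat m(k)_+/k))\to g(z/(s+\delta))$ in probability, uniformly in $z\ge0$ and $s\in[\eta,1-\eta]$. The proportion of indices with $s_j$ outside this interval is at most $2\eta+o(1)$. Hence $\hat G\to G$ vaguely in probability. Dominated convergence in Eq. 4 gives pointwise convergence in probability of $\hat h^{-1}$, and thus of $\hat h$ and $\hat R$. Tail copulas are uniformly Lipschitz, so the convergence is locally uniform. This proves Corollary 5.1.

For the increasing order statistics of the $U_i$, we have $NU_{(i)}/i\to1$ in probability, uniformly over $m<i\le5m$. By Theorem 3.2(a),
$$
\frac Nm\big(U_{(m+1)},U_{(m+r)},U_{(m+3r)}\big)\stackrel P\to(1,2,4).
$$
Since $1-F_1(X_1^*)=U_{(m+1)}$, the first assertion of Corollary 5.2 follows. The domain of attraction condition (Theorem 1.1.6 of [5]) states that, for some positive function $\sigma$,
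$$
\frac{F_1^{\leftarrow}(1-tx)-F_1^{\leftarrow}(1-t)}{\sigma(t)}\to\frac{x^{-\gamma}-1}\gamma\qquad\text{as }t\downarrow0,
$$
with limit $-\log x$ when $\gamma=0$. By monotonicity the convergence is locally uniform in $x>0$. Taking $t=m/N$ shows that the ratio of spacings converges in probability to $2^\gamma$. ∎

## References

[1] Beirlant, J., Bladt, M., Maribe, G. and Verster, A. (2023). Estimation of tail parameters with missing largest observations. *Electron. J. Statist.* 17, 3728–3761.

[2] Bladt, M. (2026). Statistics of multivariate extremes under random censoring. arXiv:2609.37904.

[3] Chaieb, L. L., Rivest, L.-P. and Abdous, B. (2006). Estimating survival under a dependent truncation. *Biometrika* 93, 655–669.

[4] David, H. A., O'Connell, M. J. and Yang, S. S. (1977). Distribution and expected value of the rank of a concomitant of an order statistic. *Ann. Statist.* 5, 216–223.

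[5] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

[6] Durante, F. and Jaworski, P. (2012). Invariant dependence structure under univariate truncation. *Statistics* 46, 263–277.

[7] Einmahl, J. H. J., Krajina, A. and Segers, J. (2012). An M-estimator for tail dependence in arbitrary dimensions. *Ann. Statist.* 40, 1764–1793.

[8] Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 695–709.

[9] Lalancette, M., Engelke, S. and Volgushev, S. (2021). Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. *Ann. Statist.* 49, 2552–2576.

[10] Ledford, A. W. and Tawn, J. A. (1997). Modelling dependence within joint tail regions. *J. Roy. Statist. Soc. B* 59, 475–499.

[11] Ledford, A. W. and Tawn, J. A. (1998). Concomitant tail behaviour for extremes. *Adv. Appl. Probab.* 30, 197–215.

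[12] Mesiar, R., Jágr, V., Juráňová, M. and Komorníková, M. (2008). Univariate conditioning of copulas. *Kybernetika* 44, 807–816.

[13] Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* 3, 119–131.

[14] Reiss, R.-D. (1989). *Approximate Distributions of Order Statistics*. Springer.

[15] Xu, H., Davis, R. A. and Samorodnitsky, G. (2022). Handling missing extremes in tail estimation. *Extremes* 25, 199–227.

[16] Zou, J., Davis, R. A. and Samorodnitsky, G. (2017). Extreme value analysis without the largest values: what can be done? arXiv:1712.07381.
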